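# A Sharp Threshold for the Engagement-Diversity Tradeoff under Finite Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a platform keep its users in echo chambers in order to keep them engaged? In the linear retweet model of Baumann et al. (2023) it need not: the cost of diversity vanishes with the amount of diversity required. We show that the answer changes when tweets compete for a feed of fixed size. Suppose that the platform fills a $\lambda$ fraction of each feed, and that every user retweets each type of tweet with at least $\rho$ times the probability of their favorite type. As the share $\delta$ guaranteed to each type tends to zero, the worst-case fraction of optimal engagement that can be retained tends to exactly $\min\{1,\lambda+\rho\}$. For every $\delta$ that is feasible on all such instances, we determine the worst-case cost exactly for two types and within a factor of two for more. On any given strongly connected network, and for all but finitely many $\lambda$, a spectral condition decides whether the steady-state cost vanishes with $\delta$.

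## 1 Introduction

A common proposal for opening up echo chambers is to guarantee every user a little exposure to every kind of content. Platforms earn their revenue from engagement, so the proposal is more likely to be adopted if a small guarantee has a small price.

Baumann et al. (2023) gave this hope a formal basis. In their model, a platform injects tweets of $T$ types into a follower network, and users pass them on. Showing every user at least $\delta\le 1/T$ units of every type then costs at most a $(T-1)\delta$ fraction of optimal engagement. The worst case is a network with no edges at all.

In that model, however, retweets never compete. A user who receives more retweets of one type sees just as many of every other type. Baumann et al. mention a fixed attention budget as an alternative, and set it aside because it makes the dynamics nonlinear. The choice matters, because under finite attention a type introduced for the sake of diversity can spread and displace the content that other users came for. This leads to our question:

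> *When tweets compete for finite attention, when does a little diversity cost only a little engagement?*

### 1.1 Our Approach and Results

We keep the users, follower graph, types and retweet probabilities of Baumann et al., and give each user a feed of fixed size. The platform fills a fraction $\lambda$ of it. The rest is filled proportionally from the retweets of the user's followees. A state is *$\delta$-diverse* if every type has a share of at least $\delta$ in every feed. An instance is *$\rho$-balanced* if each user's smallest retweet probability is at least $\rho$ times their largest.

Our main result (Theorem 2) is a sharp threshold at $\lambda+\rho=1$.

- If $\lambda+\rho\ge1$, then for all $\delta\le1/T$ the cost of $\delta$-diversity is at most $2(T-1)\delta$ on every $\rho$-balanced instance.
- If $\lambda+\rho<1$, then for all sufficiently small $\delta>0$ the worst-case cost is exactly $1-\lambda-\rho+(1-\rho)(T-2)\delta$.

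For example, when $\lambda=1/2$ and $\rho=1/10$, an arbitrarily weak guarantee can cost essentially 40% of all engagement. The lower bound holds on undirected graphs and against time-dependent policies. For two types, we obtain the exact worst-case cost at every $\delta$ that is feasible on all instances.

The upper bound is constructive. An explicit online rule turns any existing policy into a diverse one and bounds the loss of each individual user (Theorem 3). Applied to a platform that injects each user's favorite type, it shows that if $\lambda\ge1/2$, then for small $\delta$ no user need lose more than a $3(T-1)\delta$ fraction of their engagement, whatever the value of $\rho$. The constant $1/2$ is optimal when the number of types is unrestricted (Theorem 6). The threshold $\lambda+\rho=1$ also persists under a broad class of bounded attention rules, even when users write their own tweets (Theorem 7).

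Finally, we go beyond the worst case. On a strongly connected network, for all but finitely many $\lambda$, the steady-state cost tends to zero with $\delta$ exactly when some engagement-optimal steady state gives every type a reproduction number of at most one (Theorem 8). Otherwise, every nearly optimal steady state hides some type from everybody.

### 1.2 Related Work

The closest work is that of Baumann et al. (2023), whose notions of engagement and cost we adopt. Our policy borrows an idea from their $\delta$-exact policy, namely to inject only what the network fails to deliver. Their analysis rests on adding up the effects of separate injections, which is not possible when types compete.

Vendeville et al. (2022), building on Giovanidis et al. (2021), maximize the diversity of finite feeds in which a fixed share of content is recommended. Their reposting is independent of type, so their equations are linear, and they leave preferential reposting to future work. Wang and Chang (2026) also mix algorithmic and network exposure in a fixed proportion, again with a type-independent sharing rate. Fitting their model to Twitter data gives an algorithmic share of about one half in 2018. Weng et al. (2012) and Gleeson et al. (2014) study how competition for attention shapes the popularity of memes. Celis et al. (2019) and Borgs et al. (2023) study exposure constraints in bandit models without resharing.

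Our dynamics are a form of the haploid migration-selection recursion of population genetics, with injection playing the role of immigration; see Bürger (2014) for a survey. Two ingredients come from that field. For one user and a fixed injection, the threshold in Theorem 1 is the classical balance between selection and immigration (Haldane, 1930). The reproduction number in Section 4 is the standard test for whether a rare allele spreads (Bulmer, 1972; Karlin, 1976). Our contribution concerns what an optimally chosen injection can achieve in these dynamics.

## 2 Model and Machinery

### 2.1 Definitions

**Instances.** There are $n$ users and $T\ge2$ types. The weight $w_{ij}\ge0$ is positive exactly when $i$ follows $j$. Every user follows someone, and self-loops are allowed. User $i$ retweets type $t$ with probability $p_{ti}\in(0,1)$, and we write $\beta_i=\max_t p_{ti}$. A type attaining this maximum is a *favorite* of $i$. For $\rho\in(0,1)$, the instance is *$\rho$-balanced* if $p_{ti}\ge\rho\beta_i$ for all $t$ and $i$. Different users may have arbitrarily different levels of activity.

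**States.** A *state* $\mathbf x$ gives each user $i$ a probability vector $\mathbf x_i=(x_{ti})_{t\in[T]}$, the composition of their feed. We define
$$\mathrm{eng}_i(\mathbf x)=\sum_t p_{ti}x_{ti},\qquad \mathrm{eng}(\mathbf x)=\sum_i\mathrm{eng}_i(\mathbf x).$$
The state is *$\delta$-diverse* if $x_{ti}\ge\delta$ for all $t$ and $i$. For a vector $\mathbf v$ indexed by types, we write $\mathbf v(S)=\sum_{t\in S}v_t$ and call $|\mathbf v|=\mathbf v([T])$ its *mass*. Vector inequalities are coordinatewise.

**Dynamics.** The retweets reaching user $i$, their total volume, and their composition are
$$r_{ti}(\mathbf x)=\sum_j w_{ij}p_{tj}x_{tj},\qquad Z_i(\mathbf x)=|\mathbf r_i(\mathbf x)|,\qquad \mathbf y_i(\mathbf x)=\frac{\mathbf r_i(\mathbf x)}{Z_i(\mathbf x)}.$$
Let $P_i=\sum_jw_{ij}\beta_j$ be the largest possible volume. Fix $\lambda\in(0,1)$. At step $k$, the platform chooses a probability vector $\mathbf b_i^{(k)}$ for each user, and
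$$\mathbf x_i^{(k+1)}=\lambda\mathbf b_i^{(k)}+(1-\lambda)\,\mathbf y_i(\mathbf x^{(k)}).\tag{1}$$
A *trajectory* is any sequence of states that arises in this way.

### 2.2 Optimizing Engagement and Diversity

A *steady state* is a fixed point of (1) for some time-independent policy $\mathbf b$. Every such policy has one, by Brouwer's theorem. Eliminating $\mathbf b$, a state is steady exactly when
$$\mathbf x_i\ge(1-\lambda)\,\mathbf y_i(\mathbf x)\quad\text{for all } i.\tag{2}$$
Let $OPT^{eng}$ and $OPT^\delta$ be the maximum engagement over all steady states and over $\delta$-diverse steady states, respectively. We call $\delta$ *feasible* if a $\delta$-diverse steady state exists, and in that case we set
$$\mathrm{cost}^\delta=1-\frac{OPT^\delta}{OPT^{eng}}.$$

We call $\delta$ *admissible* if
$$0<\delta\le1/T\qquad\text{and}\qquad(1-\rho)(T-1)\delta\le\lambda.$$
The second condition follows from the first when $\lambda+\rho\ge1$.

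### 2.3 Limiting Behavior

In the linear model, a policy determines its limiting state. Here this is guaranteed on one side of the threshold only.

**Theorem 1.** *If $\lambda+\rho\ge1$, then on every $\rho$-balanced instance, every time-independent policy has a unique steady state, and the dynamics converge to it from every initial state. If $\lambda+\rho<1$, uniqueness fails on some $\rho$-balanced instance.*

*Proof.* Take two states $\mathbf x,\mathbf x'$, and let $d$ be the largest total variation distance between $\mathbf x_j$ and $\mathbf x_j'$ over all users $j$. For each $j$, choose a nonnegative vector $\mathbf m_j$ of mass $1-d$ lying below both. Then $\mathbf y_i(\mathbf x)$ and $\mathbf y_i(\mathbf x')$ both dominate $\mathbf r_i(\mathbf m)/(Z_i(\mathbf m)+dP_i)$. Since $Z_i(\mathbf m)\ge\rho(1-d)P_i$, the distance after one step with a common injection satisfies
$$d'\le\frac{(1-\lambda)d}{\rho+(1-\rho)d}.$$
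If $1-\lambda\le\rho$, then $d'=0$ or $1/d'\ge1/d+(1-\rho)/\rho$. Comparing any trajectory of the policy with one of its steady states proves the first claim.

For the second, take a single user with a self-loop who retweets type $2$ with probability $\beta$ and all other types with probability $\rho\beta$. Inject only type $1$. Among states supported on types $1$ and $2$, both $0$ and $(1-\lambda-\rho)/(1-\rho)$ are steady shares of type $2$. ∎

One might therefore worry that optimizing over steady states is the wrong benchmark. We will see that the worst-case bounds also hold for time-dependent policies, and that the guarantee can be approached from any initial state.

## 3 Theoretical Bounds on the Tradeoff

A simple policy gives a first bound. If $T\delta\le\lambda$, the platform can inject a share $\delta$ of every type and spend what is left on each user's favorite. Every feed then contains a share of at least $\lambda-(T-1)\delta$ of a favorite, so
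$$\mathrm{cost}^\delta\le(1-\rho)\bigl(1-\lambda+(T-1)\delta\bigr).$$
This bound never tends to zero with $\delta$. Our main theorem identifies when the true cost does.

**Theorem 2.** *Fix $T\ge2$ and $\lambda,\rho\in(0,1)$. A level $\delta>0$ is feasible on all $\rho$-balanced instances if and only if it is admissible. For admissible $\delta$, let $C(\delta)$ be the supremum of $\mathrm{cost}^\delta$ over these instances, and let*
$$J(\delta)=1-\lambda-\rho+(1-\rho)(T-2)\delta.$$
*Then*
$$\max\{(1-\rho)(T-1)\delta,\ J(\delta)\}\ \le\ C(\delta)\ \le\ \max\{(1-\rho)(2T-3)\delta,\ J(\delta)\}.$$
*In particular, $\lim_{\delta\downarrow0}C(\delta)=\max\{0,\,1-\lambda-\rho\}$.*

The two bounds are always within a factor of two. For $T=2$ they coincide, giving
$$C(\delta)=\max\{(1-\rho)\delta,\ 1-\lambda-\rho\}.$$
For general $T$, both equal $J(\delta)$ whenever $(1-\rho)(T-1)\delta\le1-\lambda-\rho$. This covers every admissible $\delta$ if $2\lambda+\rho\le1$.

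### 3.1 The Upper Bound

The constraints (2) are nonlinear, and we have no description of the optimal policy. We therefore show how to repair an arbitrary policy. The idea is to keep a scaled copy of each user's original feed inside their new feed, with $\delta$ of every type added on top. The remainder of the feed is allowed to be as harmful as possible.

Call a state *$\eta$-satisfying* if $\mathrm{eng}_i(\mathbf x)\ge\eta\beta_i$ for all $i$. Every state of a $\rho$-balanced instance is $\rho$-satisfying. Fix such an instance, an admissible $\delta$, and $\eta\in[\rho,1)$, and put
$$u=(T-1)\delta,\qquad \mu=\lambda-(1-\rho)u,\qquad s=\min\Bigl\{1-T\delta,\ \frac{\mu}{1-\eta},\ \frac{(1-u)\mu}{\lambda}\Bigr\}.\tag{3}$$
Admissibility gives $s\ge0$. The *floor* of a state $\mathbf x^*$ is $\mathbf m=s\mathbf x^*+\delta\mathbf 1$.

**Definition.** Let $\mathbf m^{(0)},\mathbf m^{(1)},\dots$ be the floors of a reference trajectory. Set $c_0=1$ if the initial state satisfies $\mathbf x^{(0)}\ge\mathbf m^{(0)}$, and $c_0=0$ otherwise. Let $c_{k+1}=c_k+\lambda(1-c_k)^3$. At step $k$, the *tracking policy* injects a share
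$$\bigl(c_{k+1}m^{(k+1)}_{ti}-(1-\lambda)y_{ti}(\mathbf x^{(k)})\bigr)^+$$
of each type $t$ into the feed of user $i$. It spends the rest of the budget $\lambda$ on a fixed favorite of $i$.

**Theorem 3.** *Fix a $\rho$-balanced instance, an admissible $\delta$, and $\eta\in[\rho,1)$.*

1. *For every reference trajectory of $\eta$-satisfying states and every initial state, the tracking policy respects its budget and achieves $\mathbf x^{(k)}\ge c_k\mathbf m^{(k)}$ for all $k$. Here $c_k\ge1-(1+2\lambda k)^{-1/2}$, and $c_k=1$ for all $k$ if $\mathbf x^{(0)}\ge\mathbf m^{(0)}$.*
2. *The floor of every $\eta$-satisfying steady state is dominated by some steady state.*
3. *If a state $\mathbf x$ dominates the floor of $\mathbf x^*$, then it is $\delta$-diverse, and for every user $i$,*
$$\mathrm{eng}_i(\mathbf x)\ge\bigl(1-(1-\rho)(1-s-\delta)\bigr)\,\mathrm{eng}_i(\mathbf x^*).$$

The main step is to show that the budget suffices.

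**Lemma 4.** *Let $\mathbf x^*$ be $\eta$-satisfying, let $\hat{\mathbf x}^*$ be a successor of $\mathbf x^*$ under (1), and let $\mathbf m$ and $\hat{\mathbf m}$ be their floors. Let $c\in[0,1]$ and $c'=c+\lambda(1-c)^3$. If a state $\mathbf x$ satisfies $\mathbf x\ge c\mathbf m$, then for every user $i$,*
$$\sum_t\bigl(c'\hat m_{ti}-(1-\lambda)y_{ti}(\mathbf x)\bigr)^+\le\lambda.$$

*Proof.* Fix $i$ and write $\mathbf r=\mathbf r_i(\mathbf x)$ and $\mathbf y=\mathbf y_i(\mathbf x)$. We must show that
$$c'\,\hat{\mathbf m}_i(S)\le\lambda+(1-\lambda)\,\mathbf y(S)\tag{4}$$
for every $S\subseteq[T]$. For $S=[T]$, this holds because $c'\le1$ and $s+T\delta\le1$. So let $|S|\le T-1$, and put
$$a=cs,\qquad v=c|S|\delta,\qquad \theta=\mathbf y_i(\mathbf x^*)(S),\qquad \zeta=Z_i(\mathbf x^*)/P_i.$$
Then $v\le cu$, $a+v\le c$, $\theta\in[0,1]$ and $\zeta\in[\eta,1]$.

Each $\mathbf x_j$ is the sum of $a\mathbf x_j^*$, a share $c\delta$ of each type in $S$, and a nonnegative remainder of mass $1-a-v$. The second part is retweeted with probability at least $\rho\beta_j$, and the remainder with probability at most $\beta_j$. Therefore
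$$\mathbf r(S)\ge P_i(a\zeta\theta+\rho v),\qquad \mathbf r([T]\setminus S)\le P_i\bigl(a\zeta(1-\theta)+1-a-v\bigr).$$
It follows that
$$\mathbf y(S)\ge\frac{a\zeta\theta+\rho v}{D},\qquad\text{where } D=1-a(1-\zeta)-(1-\rho)v.$$
By (3) we have $s(1-\eta)+(1-\rho)u\le\lambda$, so
$$1-c\lambda\le D\le1-(1-\rho)v\le 1.\tag{5}$$

On the other side of (4), the dynamics (1) give $c\,\hat{\mathbf m}_i(S)\le a(\lambda+(1-\lambda)\theta)+v$. Hence $\lambda+(1-\lambda)\mathbf y(S)-c\,\hat{\mathbf m}_i(S)$ is at least
$$F(\theta)=\lambda+(1-\lambda)\frac{a\zeta\theta+\rho v}{D}-a\bigl(\lambda+(1-\lambda)\theta\bigr)-v.$$
As $\hat{\mathbf m}_i(S)\le1$, it suffices to prove that $F(\theta)\ge\lambda(1-c)^3$. The denominator $D$ does not involve $\theta$, so $F$ is affine and we need only check the endpoints.

At $\theta=1$, we use $a\zeta+\rho v=D-(1-a-v)$ and (5) to get
$$F(1)=(1-a-v)\,\frac{D-(1-\lambda)}{D}\ge\lambda(1-c)^2.$$

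At $\theta=0$, let $h(v)=(1-v)(\lambda-(1-\rho)v)$. Expanding both sides verifies the identity
$$\lambda-v+\frac{(1-\lambda)\rho v}{1-(1-\rho)v}=\frac{h(v)}{1-(1-\rho)v}.\tag{6}$$
The function $h$ is nonnegative and nonincreasing on $[0,u]$, and (3) gives $\lambda s\le h(u)\le h(v)$. By (5) and (6),
$$F(0)\ge h(v)-c\lambda s\ge(1-c)h(v)\ge\lambda(1-c)^3,$$
where the last step uses $v\le c$ and $(1-\rho)v\le c\lambda$. ∎

*Proof of Theorem 3.* Lemma 4 and induction show that the budget is respected and that $\mathbf x^{(k)}\ge c_k\mathbf m^{(k)}$. If $c_0=1$, then every $c_k$ equals $1$. Otherwise, $e_k=1-c_k$ satisfies $e_0=1$ and $e_{k+1}=e_k(1-\lambda e_k^2)$. Thus $e_{k+1}^{-2}\ge e_k^{-2}+2\lambda$, which completes part 1.

For part 2, take the reference trajectory to be constant, with floor $\mathbf m$. The states dominating $\mathbf m$ form a nonempty compact convex set. One step of the tracking policy with $c=1$ maps this set continuously into itself. Brouwer's theorem gives a fixed point, which is a steady state.

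For part 3, diversity is immediate. The vector $\mathbf x_i-s\mathbf x_i^*$ is nonnegative, has mass $1-s$, and puts at least $\delta$ on a favorite of $i$. Hence
$$\mathrm{eng}_i(\mathbf x)\ge s\,\mathrm{eng}_i(\mathbf x^*)+\beta_i\bigl(\delta+\rho(1-s-\delta)\bigr).$$
The claim follows from $\beta_i\ge\mathrm{eng}_i(\mathbf x^*)$. ∎

*Proof of Theorem 2, feasibility and upper bound.* Apply Theorem 3 with $\eta=\rho$ to an optimal steady state. This shows that an admissible $\delta$ is feasible, and that $\mathrm{cost}^\delta\le(1-\rho)(1-s-\delta)$.

Write $q=\lambda/(1-\rho)$, so that $q\ge u$. The three terms in (3) are $1-T\delta$, $q-u$ and $(1-u)(q-u)/q$. The first is at least $1-2u$. If $q\le1-u$, the third is at least $q-u$. If $q\ge1-u$, the third equals $1-u-u(1-u)/q\ge1-2u$. So $s\ge\min\{1-2u,\,q-u\}$, and
$$\mathrm{cost}^\delta\le(1-\rho)\max\{2u-\delta,\ 1-q+u-\delta\}.$$
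This is the stated bound. ∎

### 3.2 Tightness

The lower bound comes from a small group of users who supply content to a large audience with different tastes.

Fix $\beta\in(0,1)$ and $\eta\in[\rho,1-\lambda)$. Take an integer $L\ge2$ such that $\varepsilon=1/L<1-\lambda-\eta$. The *relay network* consists of a clique of $K=L^2+1$ *relays*, each of which is adjacent to $L$ *readers* of its own. All edges are bidirectional and have unit weight. Relays retweet type $T$ with probability $\beta$ and other types with probability $\eta\beta$. Readers retweet type $1$ with probability $\beta$ and other types with probability $\rho\beta$.

This instance is $\rho$-balanced. The state in which everyone sees only type $1$ is steady and $\eta$-satisfying, and its engagement is at least $KL\beta$.

**Lemma 5.** *On any trajectory of the relay network in which type $T$ ever has a positive share in some feed, every user $i$ satisfies*
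$$\liminf_{k\to\infty}x^{(k)}_{Ti}\ge z_\varepsilon:=\frac{1-\lambda-\eta-\varepsilon}{1-\eta}.$$

*Proof.* A type that is present in a feed is present in all neighboring feeds one step later. The graph is connected and contains a triangle, so type $T$ is eventually present in every feed.

Let $z>0$ be its smallest share among the relays at such a step. Each relay receives at least $\beta L^2z$ retweets of type $T$, and at most $\beta(L^2\eta(1-z)+L)$ of other types. For a reader, the corresponding bounds are $\beta z$ and $\beta\eta(1-z)$. Whatever the platform injects, every user's next share of type $T$ is therefore at least
$$f(z)=\frac{(1-\lambda)z}{\eta+\varepsilon+(1-\eta)z}.\tag{7}$$
The function $f$ is increasing and fixes $z_\varepsilon$. Moreover, $1/f(z)$ is affine in $1/z$, with slope $(\eta+\varepsilon)/(1-\lambda)<1$. So the iterates of $f$ converge to $z_\varepsilon$ from every positive starting point. ∎

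*Proof of Theorem 2, necessity and lower bound.* First take a single user with a self-loop who retweets type $1$ with probability $\beta$ and other types with probability $\rho\beta$. Here $OPT^{eng}=\beta$. In a $\delta$-diverse steady state, the other types have total share $v\in[(T-1)\delta,1)$. Hence $\mathrm{cost}^\delta\ge(1-\rho)(T-1)\delta$. By (1), the left side of (6) is nonnegative at this $v$, which forces $(1-\rho)v\le\lambda$. Since $\delta\le1/T$ is clearly necessary too, only admissible levels are feasible on this instance.

It remains to show that $C(\delta)\ge J(\delta)$. If $\lambda+\rho\ge1$, this follows from the bound just proved. Otherwise, take the relay network with $\eta=\rho$. By Lemma 5, in a $\delta$-diverse steady state, a share of at least $z_\varepsilon+(T-2)\delta$ of each reader's feed is not of type $1$. The relays contribute at most $K\beta$ engagement. Thus
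$$\frac{OPT^\delta}{OPT^{eng}}\le1-(1-\rho)\bigl(z_\varepsilon+(T-2)\delta\bigr)+\varepsilon=1-J(\delta)+2\varepsilon.$$
Letting $L\to\infty$ completes the proof. ∎

The argument has three further consequences.

**Weaker guarantees do not help.** In the relay network with $\eta=\rho$, showing any amount of type $T$ to one user, once, limits long-run engagement to $(\lambda+\rho+2\varepsilon)\,OPT^{eng}$. The loss therefore persists if diversity is required only on average over users or over time.

**Time-dependent policies obey the same bounds.** Suppose that both optima are defined by long-run average engagement over trajectories, with the platform choosing the initial state and diversity required at every step. For admissible $\delta$, the upper bound of Theorem 2 follows from parts 1 and 3 of Theorem 3. The lower bounds follow from the same two instances.

**The loss does not require multiple steady states.** Let $\lambda+\rho<1$ and $\eta=\rho$. Arrange the relays in a directed path, each following the previous one, and let many readers follow the last. The first relay follows an extra user who has only a self-loop and retweets all types equally. That user's feed converges to their injection, so every time-independent policy has a unique, globally attracting steady state. Yet in a $\delta$-diverse steady state, the share of type $T$ is at least $\delta$ at the first relay, and is bounded below along the path by iterating (7) with $\varepsilon=0$. A path of length $O(\log(1/\delta))$ thus forces a cost of at least $1-\lambda-\rho$, up to any fixed error.

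### 3.3 Personalized Recommenders

In the relay network, high engagement requires withholding the relays' favorite type. A simpler platform might use a *myopic* policy, which injects a favorite type to every user. Making such a policy diverse has its own threshold.

**Theorem 6.** *Fix $\lambda,\rho\in(0,1)$.*

1. *Suppose that $\lambda\ge(1-\rho)/(2-\rho)$ and $0<\delta\le1/(2(T-1))$. For every steady state $\mathbf x^*$ of a myopic policy on a $\rho$-balanced instance, there is a $\delta$-diverse steady state $\mathbf x$ with $\mathrm{eng}_i(\mathbf x)\ge(1-3(T-1)\delta)\,\mathrm{eng}_i(\mathbf x^*)$ for all $i$. If $\lambda\ge1/2$, this applies to every instance.*
2. *Suppose that $\lambda<(1-\rho)/(2-\rho)$, and let $\gamma=(1-\lambda)(1-\rho)-\lambda>0$. For some $T$, there are a $\rho$-balanced instance and a steady state $\mathbf x^*$ of a myopic policy such that $OPT^\delta\le(1-\gamma/2)\,\mathrm{eng}(\mathbf x^*)$ for every feasible $\delta>0$.*

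*Proof.* Let $\eta=\lambda+(1-\lambda)\rho$. Every steady state of a myopic policy is $\eta$-satisfying.

In part 1, the hypothesis gives $1-\eta\le\lambda$ and $1-\rho\le2\lambda$. Hence $\mu/\lambda\ge1-2u\ge0$, and $\delta$ is admissible. All three terms in (3) are at least $1-3u$, so Theorem 3 gives the claim.

For part 2, note that $\gamma=1-\lambda-\eta$. Use the graph of the relay network with $T=K+1$ types. Relay $j\in[K]$ retweets types $j$ and $T$ with probability $\beta$. Readers retweet every type other than $T$ with probability $\beta$. All remaining probabilities are $\rho\beta$. Injecting type $j$ to relay $j$ and type $1$ to the readers is myopic. By Brouwer's theorem, this policy has a steady state $\mathbf x^*$ without type $T$, and $\mathrm{eng}(\mathbf x^*)\ge KL\beta$.

Now let $\mathbf x$ be any steady state in which the smallest share $z$ of type $T$ among the relays is positive. Let $e_j=y_{jj}(\mathbf x)$ be the share of type $j$ among the retweets reaching relay $j$. Since $Z_j\ge\rho\beta L^2$ and $\sum_jr_{jj}\le\beta(K+KL)$, we have $\sum_je_j\le4L/\rho$. Also $x_{jj}\le\lambda+e_j$, so relay $j$ produces at most
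$$\beta\bigl(\rho(1-z)+(1-\rho)x_{jj}\bigr)\le\beta(\eta-\rho z+e_j)$$
retweets of types other than $T$.

Put $\varepsilon'=5/(\rho L)$, and take $L$ large enough that $\varepsilon'+1/L\le\gamma/2$. Each relay receives at least $\beta L^2z$ retweets of type $T$ and at most $\beta L^2(\eta-\rho z+\varepsilon')$ others. Applying (2) to the relay with the smallest share gives
$$z\ge\tilde f(z):=\frac{(1-\lambda)z}{\eta+\varepsilon'+(1-\rho)z}.$$
Therefore $z\ge z_0:=(\gamma-\varepsilon')/(1-\rho)$.

A reader of relay $j$ has a type-$T$ share of at least $(1-\lambda)z/(\eta+e_j+(1-\rho)z)$. This expression is convex and decreasing in $e_j$, and the average of the $e_j$ is at most $\varepsilon'$. So the readers' average share is at least $\tilde f(z)\ge\tilde f(z_0)=z_0$. We conclude that
$$\mathrm{eng}(\mathbf x)\le KL\beta\bigl(1-(1-\rho)z_0\bigr)+K\beta\le(1-\gamma/2)KL\beta.\qquad∎$$

### 3.4 Robustness of the Threshold

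So far, feeds have always been full and users have never written tweets of their own. We now drop both assumptions.

Add to $\mathbf r_i(\mathbf x)$ an arbitrary fixed nonnegative vector, representing the original tweets that reach user $i$. A user who is offered a volume $Z$ reads an amount $g(Z)>0$. We assume that $g$ is nondecreasing, that $g(Z)/Z$ is nonincreasing, and that $B=\sup g$ is finite. These conditions make $g$ continuous. The platform injects exactly one unit per user, so
$$\mathbf x_i^{(k+1)}=\mathbf b_i+g\bigl(Z_i(\mathbf x^{(k)})\bigr)\,\mathbf y_i(\mathbf x^{(k)}).$$
Feeds now have mass between $1$ and $1+B$, and $\delta$-diversity means $x_{ti}\ge\delta|\mathbf x_i|$. Engagement and cost are defined through steady states as before.

Without original tweets, $g\equiv B$ is our model up to scaling. The choice $g(Z)=\min\{Z,B\}$ gives linear dynamics, as in Baumann et al., until the attention budget runs out.

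**Theorem 7.** *Fix any such $g$, and let $\lambda=1/(1+B)$.*

1. *If $\lambda+\rho>1$ and $0<\delta\le\lambda/T$, every $\rho$-balanced instance has $\mathrm{cost}^\delta\le\dfrac{T\delta}{\lambda(\lambda+\rho-1)}$.*
2. *If $\lambda+\rho<1$, then for every $\xi>0$, some weighted $\rho$-balanced instance without original tweets has $\mathrm{cost}^\delta\ge1-\lambda-\rho-\xi$ for every feasible $\delta>0$.*

*Proof.* We use the norm $\|\mathbf v\|=\max_S|\mathbf v(S)|$, which is the larger of the masses of the positive and negative parts of $\mathbf v$. Take nonzero vectors $\mathbf r,\mathbf r'\ge0$, and write $\phi=g(|\mathbf r|)/|\mathbf r|$ and $\phi'=g(|\mathbf r'|)/|\mathbf r'|$. We claim that
$$\|\phi\mathbf r-\phi'\mathbf r'\|\le\min\{\phi,\phi'\}\,\|\mathbf r-\mathbf r'\|.\tag{8}$$
By symmetry, assume $|\mathbf r|\ge|\mathbf r'|$, so that $\phi\le\phi'$. Then $\phi\mathbf r-\phi'\mathbf r'\le\phi(\mathbf r-\mathbf r')$, which bounds the positive part. The negative part is no larger, because the coordinates sum to $g(|\mathbf r|)-g(|\mathbf r'|)\ge0$.

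Let $\mathbf x^*$ be an optimal steady state, with policy $\mathbf b^*$. Put $\tau=T\delta/\lambda$, and let $\mathbf x$ be a steady state of the policy $(1-\tau)\mathbf b^*+(\tau/T)\mathbf 1$. It is $\delta$-diverse, since feeds have mass at most $1/\lambda$. Let $d=\max_j\|\mathbf x_j-\mathbf x_j^*\|/|\mathbf x_j^*|$. Then
$$\|\mathbf r_i(\mathbf x)-\mathbf r_i(\mathbf x^*)\|\le d\sum_jw_{ij}\beta_j|\mathbf x_j^*|\le\frac d\rho\, Z_i(\mathbf x^*).$$
Writing $g_i=g(Z_i(\mathbf x^*))$, inequality (8) gives $\|\mathbf x_i-\mathbf x_i^*\|\le\tau+g_id/\rho$. We have $|\mathbf x_i^*|=1+g_i$ and $g_i/(1+g_i)\le1-\lambda$. Hence $d\le\tau+(1-\lambda)d/\rho$, that is, $d/\rho\le\tau/(\lambda+\rho-1)$. User $i$ loses at most $\beta_id|\mathbf x_i^*|\le(d/\rho)\,\mathrm{eng}_i(\mathbf x^*)$ engagement, which proves part 1.

For part 2, take the relay network with $\eta=\rho$ and give every edge weight $W$. Every user then reads at least $B'=g(W\rho\beta)$ retweets, so feed masses lie in $[1+B',1+B]$. Let $\kappa=(1+B)/(1+B')$. In the proof of Lemma 5, unequal feed masses reduce the bound on the type-$T$ share of incoming retweets by a factor of at most $\kappa$. Retweets make up at least a $B'/(1+B')$ fraction of each feed. So (7) holds with $B'/(1+B)$ in place of $1-\lambda$. For large $W$, the calculation in Section 3.2 gives
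$$\frac{OPT^\delta}{OPT^{eng}}\le\kappa\Bigl(1-\frac{B'}{1+B}+\rho+2\varepsilon\Bigr).$$
The right side tends to $\lambda+\rho$ as $W$ and $L$ grow. ∎

## 4 The Tradeoff on a Given Network

We return to the model of Section 2. When $\lambda+\rho<1$, diversity is expensive on some networks, and a platform will want to know whether its own network is one of them.

For a state $\mathbf x$ and a type $t$, let $\mathbf M_t(\mathbf x)$ be the $n\times n$ matrix with entries $w_{ij}p_{tj}/Z_i(\mathbf x)$. Writing $\mathbf x_{t\cdot}=(x_{ti})_{i\in[n]}$, condition (2) becomes
$$\mathbf x_{t\cdot}\ge(1-\lambda)\,\mathbf M_t(\mathbf x)\,\mathbf x_{t\cdot}\quad\text{for all }t.\tag{9}$$
The *reproduction number* of type $t$ at $\mathbf x$ is the spectral radius of $(1-\lambda)\mathbf M_t(\mathbf x)$. For an absent type, it is the rate at which a trace amount would initially grow. A steady state is *uninvadable* if all its reproduction numbers are at most $1$. Let $U(\lambda)$ be the maximum engagement of an uninvadable steady state.

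**Theorem 8.** *Fix an instance whose follower graph is strongly connected. For every $\lambda\in(0,1)$ and every feasible $\delta>0$, we have $OPT^\delta\le U(\lambda)$. For all but finitely many $\lambda$, as $\delta\downarrow0$,*
$$\mathrm{cost}^\delta=1-\frac{U(\lambda)}{OPT^{eng}}+O(\delta),$$
*where the implied constant depends on the instance and on $\lambda$.*

Outside the exceptional values of $\lambda$, there are thus two cases. If some optimal steady state is uninvadable, the cost is $O(\delta)$. If none is, the cost is bounded away from zero. In the second case, every steady state with engagement above $U(\lambda)$ omits some type from *every* feed, because by (9) a type that is missing from one feed is missing from the feeds of all that user's followees.

The proof uses two standard facts. First, an irreducible nonnegative matrix $\mathbf M$ has a positive eigenvector for its spectral radius, and that radius is at most $1$ if and only if $\mathbf M\mathbf v\le\mathbf v$ for some positive $\mathbf v$ (Horn and Johnson, 1990, Chapter 8). Second, a real function on an interval whose graph is defined by a first-order formula in polynomial inequalities is differentiable at all but finitely many points (van den Dries, 1998, Chapters 2 and 7).

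*Proof.* Every $\mathbf M_t(\mathbf x)$ is irreducible. By (9) and the first fact, every strictly positive steady state is uninvadable. Uniform injection produces such a state, and the uninvadable steady states form a compact set. So $U(\lambda)$ is well defined, and $OPT^\delta\le U(\lambda)$.

The first fact also expresses uninvadability by a first-order formula, once the positive denominators $Z_i$ are cleared. By the second fact, $U$ is differentiable outside a finite set. Fix a point $\lambda$ of differentiability. We must show that $OPT^\delta\ge U(\lambda)-O(\delta)$.

The nonzero entries of the matrices $\mathbf M_t(\mathbf x)$ lie in an interval $[a_0,a_1]\subset(0,\infty)$ that does not depend on $t$ or $\mathbf x$. Their spectral radii are thus at most $na_1$, and a positive eigenvector $\mathbf v$ satisfies $a_0v_j\le na_1v_i$ whenever $i$ follows $j$. By strong connectivity, $\mathbf v$ can be scaled so that its entries lie in $[1,H]$, where $H=(na_1/a_0)^n$.

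Put $N=1+2\delta TH$, and define $\lambda'$ by $1-\lambda'=(1-\lambda)N^2$. For small $\delta$, we have $N\le2$ and $0<\lambda'=\lambda-O(\delta)$. Let $\mathbf x$ attain $U(\lambda')$, and let $\mathbf v_t$ be the positive eigenvector of $\mathbf M_t(\mathbf x)$, scaled as above. Since $\mathbf x$ is steady and uninvadable for $\lambda'$, the vectors $\tilde{\mathbf x}_{t\cdot}=\mathbf x_{t\cdot}+2\delta\mathbf v_t$ satisfy
$$\tilde{\mathbf x}_{t\cdot}\ge(1-\lambda')\,\mathbf M_t(\mathbf x)\,\tilde{\mathbf x}_{t\cdot}.$$

Each user's vector $\tilde{\mathbf x}_i$ has mass in $[1,N]$. Normalizing these vectors gives a state $\mathbf x'$ with $\tilde{\mathbf x}/N\le\mathbf x'\le\tilde{\mathbf x}$. In particular $Z_i(\mathbf x')\ge Z_i(\mathbf x)/N$, and so
$$(1-\lambda)\,\mathbf M_t(\mathbf x')\,\mathbf x'_{t\cdot}\ \le\ (1-\lambda)N\,\mathbf M_t(\mathbf x)\,\tilde{\mathbf x}_{t\cdot}\ \le\ \frac{\tilde{\mathbf x}_{t\cdot}}{N}\ \le\ \mathbf x'_{t\cdot}.$$
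By (9), $\mathbf x'$ is steady for $\lambda$. Its entries are at least $2\delta/N\ge\delta$, and its engagement is at least $U(\lambda')/N=U(\lambda)-O(\delta)$. ∎

As an example, consider a fully mixed network, with $w_{ij}=1$ for all $i$ and $j$. The reproduction number of type $t$ is $(1-\lambda)\sum_jp_{tj}/\mathrm{eng}(\mathbf x)$. Showing only type $t$ yields engagement $\sum_jp_{tj}$, so at an optimum this number is at most $1-\lambda$. Hence $U(\lambda)=OPT^{eng}$ for all retweet probabilities. Strong preferences alone thus do not create a gap between $U(\lambda)$ and $OPT^{eng}$; the structure of the follower graph is needed as well.

## 5 Discussion

Under finite attention, diversity has two costs. One is the space taken up by the required content, which is proportional to $\delta$ and is the cost captured by the linear model. The other arises when required content multiplies and displaces what other users prefer, and it need not shrink with $\delta$. The platform can contain this second cost on every $\rho$-balanced instance exactly when $\lambda+\rho\ge1$. One implication is that two natural interventions can work against each other: limiting the algorithmic share of a feed can turn a cheap diversity requirement into an expensive one.

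Our analysis has limits. For $T\ge3$, the worst-case cost is determined only within a factor of two when $(1-\rho)(T-1)\delta>1-\lambda-\rho$. The tracking policy repairs a given policy but does not find an optimal one, and we leave the complexity of that problem open. The dynamics are deterministic, so they ignore the chance that a very rare type dies out. Retweet probabilities are fixed and known.

We have also not measured these effects on real data. Theorem 8 suggests what to measure: the reproduction numbers of the types that a platform's best policy leaves out.
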